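# When maximum entropy makes a contrario detections compete

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generative *a contrario* approach of Desolneux replaces an image by a distribution of maximal entropy under which each detection is reproduced with probability at least 1/2. These constraints concern one detection at a time. Does a sample show the detections together, and if not, which ones does it show? We study this for the true maximizer, with no independence assumption, in two frameworks.

For two or more clusters in cells of a fixed partition, each holding a fixed excess proportion of the points, the probability of showing them all tends to the least value that the constraints allow as the number of points grows. If the clusters have equal densities, a sample shows, with probability tending to 1, one side of an optimal number partition of their sizes.

For line segments with small pairwise overlaps, and with proportions of aligned points away from the noise level and from 1, the segments shown follow a zero-field Ising model, up to an explicit error. Overlapping segments attract each other below a critical angle and repel each other above it. A sample of a sparse regular grid with many lines almost always shows only the horizontal lines or only the vertical ones. For general lists of segments, sampling is NP-hard.

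**Keywords:** a contrario detection, maximum entropy, multistability, Ising model, number partitioning.

## 1 Introduction

In the *a contrario* approach [8], a geometric event is detected when it is very unlikely under a noise model $U$, usually made of independent uniform elements. Desolneux [6] turned this test into a way of generating images:

1. List the detections of an original image.
2. Require each of them to be at least as meaningful in a sample as in the original, with probability at least $1/2$.
3. Take the distribution of maximal entropy under these requirements.

For clusters of points, [6] solves this problem among distributions with independent points. For line segments it also finds the unrestricted maximizer, assuming that the segments are disjoint. Each segment is then shown according to its own fair coin. Related maximum entropy models exist for textures [15] and for local descriptors [7].

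Our aim is to find which detections appear *together* in a sample of the unrestricted maximizer. To our knowledge this has not been asked. The picture of independent coins turns out to be fragile. Disjoint clusters compete for a fixed stock of points, and crossing segments compete for the pixels they share. One shared pixel has an effect that does not vanish as the segments get longer. In the strongest cases the model is *bistable*: it splits the detections into two groups, and a sample shows exactly one group.

Other exponential models are known to have unexpected typical samples and competing phases, notably random graphs [3]. The link between number partitioning and antiferromagnets is classical [1, 14], and Markov random fields have been designed to model perceptual multistability [10]. Here no interaction is designed, and the couplings come from entropy maximization alone. Our tools are information projections [5], the method of types [4], the convex closure of a set function (see [13]) and a Peierls-type count.

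Section 2 treats clusters. We set up the problem in Section 2.1, find an Ising model for clusters of moderate size in Section 2.2, and study large clusters in Sections 2.3 and 2.4. Section 3 treats line segments: the Ising model is derived in Section 3.2 and applied to grids and to sampling in Section 3.3. Section 4 discusses the results, and the Appendix proves a binomial estimate.

## 2 Clusters of points: competing for the points

### 2.1 Framework and notations

Let $R_1,\dots,R_N$ be a partition of $[0,1]^2$ into regions of areas $p_i>0$. Let $K_i$ be the number of points in $R_i$ in a sample of $n$ points, and $k_i$ its value in the original set. Under $U$ the points are independent and uniform. Write $B(n,k,p)=\mathbb P[\mathrm{Bin}(n,p)\ge k]$. A region is *meaningful* in the sample if $B(n,K_i,p_i)<\varepsilon/N$, where $\varepsilon/N\le 1/2$. Since $B(n,k,k/n)\ge1/2$ [6, Lemma 1], a meaningful region has $K_i>np_i$.

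Let $R_1,\dots,R_d$ be the meaningful regions of the original set, so that $d<N$. Put $[d]=\{1,\dots,d\}$ and
$$A_i=\{K_i\ge k_i\},\qquad V=\{i\in[d]: A_i\text{ occurs}\}.$$
We call $V$ the *pattern* of the sample, and say that detection $i$ is *shown* if $i\in V$. We identify a pattern with $\sigma\in\{\pm1\}^d$, where $\sigma_i=1$ when $i$ is shown. The law $u$ of $V$ under $U$ gives positive mass to every $S\subset[d]$: put $k_i$ points in $R_i$ for $i\in S$, and the others in $R_N$. For a vector $y$ we write $y_S=\sum_{i\in S}y_i$, and we set $P=p_{[d]}$.

Maximizing the entropy of $Q$ means minimizing the Kullback–Leibler divergence $\mathrm{KL}(Q\|U)$. We do this under the constraints
$$Q(A_i)\ge\eta\qquad(i\in[d]),\tag{1}$$
where $\eta\in[1/2,1)$. The choice of [6] is $\eta=1/2$. The next lemma uses only the positivity of $u$, and will also serve for segments.

**Lemma 1.**

1. *There is a unique distribution $Q^*$ of maximal entropy under (1). Its density is proportional to $e^{\lambda\cdot\sigma}$, with $\lambda_i\ge0$ and $\lambda_i(Q^*(A_i)-\eta)=0$. Thus $Q^*(\cdot\mid V)=U(\cdot\mid V)$. The law $\mu^*$ of $V$ under $Q^*$ minimizes $\mathrm{KL}(\mu\|u)$ under (1).*
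2. *Let $\eta=1/2$. Suppose that $u(\sigma)\propto\nu(\sigma)e^{-h\cdot\sigma+\xi(\sigma)}$, where $\nu$ is a probability with $\nu(-\sigma)=\nu(\sigma)$ and all $h_i\ge0$. Then*
$$d_{\rm TV}(\mu^*,\nu)\le\tfrac14(\max\xi-\min\xi).$$

*Proof.* If $V$ has law $\mu$ under $Q$, the chain rule gives $\mathrm{KL}(Q\|U)\ge\mathrm{KL}(\mu\|u)$, with equality exactly when $Q(\cdot\mid V)=U(\cdot\mid V)$. The remaining problem is finite dimensional and strictly convex. Its minimizer is positive, because some positive law is feasible and $t\log t$ has slope $-\infty$ at $0$. The Karush–Kuhn–Tucker (KKT) conditions give the first point.

For the second, let $m$ be the mean of $\sigma$ under $\mu^*$. Then $m_i\ge0$ and $\lambda\cdot m=0$, while $\sigma$ has mean zero under $\nu$. With $t=d_{\rm TV}(\mu^*,\nu)$, Pinsker's inequality in both directions gives
$$4t^2\le\sum_\sigma(\mu^*-\nu)\log\frac{\mu^*}{\nu}=-h\cdot m+\sum_\sigma(\mu^*-\nu)\,\xi\le t(\max\xi-\min\xi).\qquad\square$$

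Definition 2 of [6] also asks that each region $R_i$ with $i>d$ be meaningful with probability at most $1/2$. This holds automatically, so for $\eta=1/2$ our $Q^*$ is the maximizer over the whole set $\mathcal Q$ defined there.

**Proposition 1.** *We have $Q^*(A_i)=\eta$ for $i\le d$, and $Q^*[R_i\text{ is meaningful}]<\varepsilon/N$ for $i>d$.*

*Proof.* The density of $Q^*$ is proportional to $\prod_j(1+(e^{2\lambda_j}-1)\mathbb 1_{A_j})$. Expanding it shows that $Q^*$ is a mixture of the laws $U(\cdot\mid\bigcap_{j\in T}A_j)$ with $T\subset\{j:\lambda_j>0\}$. Nondecreasing functions of disjoint sets of multinomial counts have nonpositive covariance [12]. Hence, for $i\notin T$, this conditioning does not increase the probability that $R_i$ is meaningful, which is below $\varepsilon/N$ under $U$. This proves the second claim. It also shows that $\lambda_i=0$ would give $Q^*(A_i)<1/2$. So every $\lambda_i$ is positive, and every constraint is tight. □

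We can now ask three questions.

- Question 1: When do the detections stop being independent?
- Question 2: How likely is a sample to show all of them?
- Question 3: Which groups of detections can it show?

### 2.2 The onset of competition

Clusters in small regions start to interact when their excess of points is of order $\sqrt n$.

**Theorem 1.** *Let $\eta=1/2$, fix $d$, and let $n\to\infty$, with a partition depending on $n$. Suppose that $p_i\to0$ and $(k_i-np_i)/\sqrt n\to a_i\in(0,\infty)$ for $i\le d$. Then $\mu^*$ converges to*
$$\nu(\sigma)\propto\exp\Big(-\tfrac18\big(a_1\sigma_1+\dots+a_d\sigma_d\big)^2\Big).$$

*Proof.* Let $Z_0,Z_1,\dots,Z_d$ be independent Poisson variables with means $n(1-P),np_1,\dots,np_d$. Under $U$, the law of $(K_1,\dots,K_d)$ has density $\Psi(Z_{[d]})$ with respect to that of $(Z_1,\dots,Z_d)$, where
$$\Psi(l)=\frac{\mathbb P[Z_0=n-l]}{\mathbb P[Z_0+Z_{[d]}=n]}=e^{-(l-nP)^2/2n}+o(1).$$
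The last estimate is uniform in $l$, by the local limit theorem.

By Chebyshev's inequality, $b_i:=\mathbb P[Z_i\ge k_i]\to0$, and $(Z_i-np_i)/\sqrt n\to0$ in probability given $Z_i<k_i$. Beyond $k_i$, consecutive Poisson probabilities have ratio at most $np_i/k_i$. Therefore
$$\mathbb E[Z_i-k_i\mid Z_i\ge k_i]\le\frac{np_i}{k_i-np_i}=o(\sqrt n),$$
and $(Z_i-np_i)/\sqrt n\to a_i$ in probability given $Z_i\ge k_i$. It follows that
$$u(S)=e^{-a_S^2/2+o(1)}\prod_{i\in S}b_i\prod_{i\in[d]\setminus S}(1-b_i).$$
Since $a_S=(a_{[d]}+a\cdot\sigma)/2$, Lemma 1 applies for large $n$, with $\xi=o(1)$ and $h_i=\frac12\log\frac{1-b_i}{b_i}+\frac14a_ia_{[d]}$. □

For example, two clusters are shown together with limiting probability $1/(2+2e^{a_1a_2/2})$, instead of $1/4$.

### 2.3 Large clusters avoid each other

In the rest of Section 2 we assume the following.

**(H)** The partition, $\varepsilon$ and $d\ge2$ are fixed, and $n\to\infty$. For $i\le d$ we have $k_i/n\to x_i>p_i$, and $X:=x_{[d]}<1$.

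Define
$$\rho_S=\frac{1-x_S}{1-p_S},\qquad\bar\rho=\frac{1-\eta X}{1-\eta P},\qquad w_i=x_i-\bar\rho\,p_i>0.$$
The number $\rho_S$ is the density left for the background when the clusters of $S$ are shown. We call $w_i$ the *weight* of cluster $i$.

**Theorem 2.** *Assume (H), fix $\eta\in[1/2,1)$, and sample from $Q^*$.*

1. *With probability tending to $1$, the meaningful regions are exactly the $R_i$ with $i\in V$. Given $V=S$, the proportion $K_i/n$ tends in probability to $x_i$ if $i\in S$, and to $\rho_Sp_i$ otherwise.*
2. *The probability that $R_1,\dots,R_d$ are all meaningful tends to $\max(0,1-d(1-\eta))$.*
3. *With probability tending to $1$, we have $|w_V-\eta w_{[d]}|\le2\max_iw_i/(1-P)$.*

By the first point, a cluster that is not shown melts into the background. By the union bound, *every* distribution satisfying (1) shows all the clusters with probability at least $\max(0,1-d(1-\eta))$. So the maximum entropy distribution is asymptotically the worst one in this respect. By the third point, the weight shown fluctuates by only a few clusters when $P$ is not close to $1$, whereas independent coins would give about $\sqrt d$ comparable clusters.

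*Proof.* The vector $K=(K_1,\dots,K_N)$ takes at most $(n+1)^N$ values, and by [4],
$$U[K=l]=\exp\big(-n\,\mathrm{KL}(l/n\,\|\,p)+O(\log n)\big).$$
Let $y^S$ have coordinates $x_i$ for $i\in S$ and $\rho_Sp_i$ otherwise. Since $x_i/p_i>1\ge\rho_S$, the KKT conditions show that $y^S$ is the unique minimizer of $\mathrm{KL}(y\|p)$ among probability vectors with $y_i\ge x_i$ for $i\in S$. Moreover $\rho_Sp_i<x_i$ for $i\le d$, so $y^S$ is a limit of vectors $l/n$ whose pattern is exactly $S$. Hence $K/n\to y^S$ in probability given $V=S$, and
$$-\frac1n\log u(S)\to\sum_{i\in S}x_i\log\frac{x_i}{p_i}+\phi(S),\qquad\phi(S):=(1-x_S)\log\rho_S.$$

The sum over $i\in S$ has the same mean under all pattern laws whose marginals equal $\eta$. Also, the entropy of a pattern law is at most $d\log2$. By Lemma 1 and Proposition 1, every limit point $\mu$ of $\mu^*$ therefore solves the linear program
$$\text{minimize }\sum_S\mu(S)\phi(S)\quad\text{subject to}\quad\sum_{S\ni i}\mu(S)=\eta\quad(i\in[d])\tag{2}$$
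over probability distributions on patterns.

**Lemma 2.** *If $S$ and $T$ lie in the support of a solution of (2), and $i\in S\setminus T$, then $\rho_{T\cup i}<\rho_{S\setminus i}$.*

*Proof.* Extend $\rho$ and $\phi$ to $s\in[0,1]^d$, replacing $x_S$ and $p_S$ by $\sum s_jx_j$ and $\sum s_jp_j$. Then $\rho\in(0,1]$ is strictly decreasing in each variable. We have $\partial_i\phi=\psi_i(\rho)$, where $\psi_i(t)=p_it-x_i-x_i\log t$ is strictly decreasing on $(0,1]$.

Moving the same small mass from $S$ to $S\setminus i$ and from $T$ to $T\cup i$ preserves the marginals. Optimality thus gives the middle inequality in
$$\psi_i(\rho_{T\cup i})>\phi(T\cup i)-\phi(T)\ge\phi(S)-\phi(S\setminus i)>\psi_i(\rho_{S\setminus i}).$$
The outer ones follow by integrating $\partial_i\phi$ along an edge of the cube. □

Let $\mu$ be a limit point. Its support contains no pair $T\subset S$ with two distinct elements $i,j\in S\setminus T$, since this would give
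$$\rho_{T\cup i}<\rho_{S\setminus i}\le\rho_{T\cup j}<\rho_{S\setminus j}\le\rho_{T\cup i}.$$

If $\mu(\emptyset)>0$, all sets in the support then have size at most $1$. Their mean size is below $1$, which contradicts $d\eta\ge1$. So $\mu(\emptyset)=0$. For $S\ne\emptyset$ we have $\rho_S<1$, so given $V=S$, with probability tending to $1$ no region outside $S$ is meaningful. This proves the first point.

If $\mu([d])>0$, all sets in the support have size at least $d-1$, so $d\eta=d-1+\mu([d])$. If $\mu([d])=0$, the union bound gives $1-d(1-\eta)\le0$. With the first point, this proves the second.

Finally put $z_S=w_S-\eta w_{[d]}$. Since $\eta w_{[d]}=1-\bar\rho$, we have
$$z_S=(1-p_S)(\bar\rho-\rho_S).\tag{3}$$
The mean of $z$ under $\mu$ is zero. It therefore suffices to bound $z_S-z_T$ for $S,T$ in the support with $z_S>0>z_T$. As the weights are positive, there is some $i\in S\setminus T$. Lemma 2 and (3) give
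$$\frac{z_S-w_i}{1-p_{S\setminus i}}<\frac{z_T+w_i}{1-p_{T\cup i}}.$$
Both denominators lie in $[1-P,1]$, so $z_S-z_T<2w_i/(1-P)$. □

### 2.4 Bistability

We return to $\eta=1/2$, and take complements in $[d]$. The model is *bistable with split* $\{S,S^c\}$ if $\mu^*\to\frac12(\delta_S+\delta_{S^c})$. By Theorem 2 this always happens for $d=2$: a sample shows one cluster or the other.

Let $e(S)$ be the divergence of the Bernoulli law of parameter $\frac{1-x_S}{2-X}$ relative to that of parameter $\frac{1-p_S}{2-P}$. Then $e(S)=e(S^c)$, and by (3), $e(S)=0$ exactly when $w_S=w_{S^c}$. Put $\Gamma_S=\max(\rho_S/\bar\rho,\ \bar\rho/\rho_S)$.

**Theorem 3.** *Assume (H), with $\eta=1/2$.*

1. *Suppose that all clusters have the same density $x_i/p_i$. With probability tending to $1$, the pattern $V$ minimizes $|x_S-x_{S^c}|$ over $S\subset[d]$. If the optimal split is unique, the model is bistable.*
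2. *For arbitrary densities, suppose that $e(S)>\Gamma_S\,e(S_1)$ for all $S\notin\{S_1,S_1^c\}$. Then the model is bistable with split $\{S_1,S_1^c\}$.*

For instance, take five equally dense clusters with sizes proportional to $8,7,6,5,4$. In the limit, a sample shows either the first two or the last three.

*Proof.* The law $\frac12(\delta_{S_1}+\delta_{S_1^c})$ is feasible in (2) for any $S_1$. Suppose that an affine function of $\sigma$ lies below the cost and equals it at $S_1$ and $S_1^c$. Then this law is optimal, and every solution is supported on the sets where equality holds. We construct such a function in each case.

In the first case $p_i=\theta x_i$ with $\theta<1$, and $\phi(S)=G(x_S)$, where
$$G(t)=(1-t)\log\frac{1-t}{1-\theta t},\qquad G''(t)=\frac{(1-\theta)^2}{(1-t)(1-\theta t)^2}>0.$$
Let $\Delta=\min_S|x_S-X/2|$. Take the line meeting the graph of $G$ at $X/2\pm\Delta$, or the tangent at $X/2$ if $\Delta=0$. It equals $G(x_S)$ at the optimal splits and is strictly smaller at the others. If the optimal split is unique, the marginals force mass $1/2$ on each side.

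In the second case, define $\alpha_S,\beta_S\in(-1,1)$ by
$$1+\alpha_S=\frac{1-x_S}{1-X/2},\qquad1+\beta_S=\frac{1-p_S}{1-P/2}.$$
Both are linear in $\sigma$. Up to a positive factor and an affine function of $\sigma$, the cost $\phi(S)$ equals
$$g(S)=(1+\alpha_S)\log\frac{1+\alpha_S}{1+\beta_S}-(\alpha_S-\beta_S)=\int_{\beta_S}^{\alpha_S}(1-s)\frac{\alpha_S-s}{1-s^2}\,ds.$$
Changing $s$ into $-s$ gives the same integral for $g(S^c)$, with the factor $1-s$ replaced by $1+s$. Hence
$$e(S)=\frac{g(S)+g(S^c)}2=\int_{\beta_S}^{\alpha_S}\frac{\alpha_S-s}{1-s^2}\,ds.\tag{4}$$
By the mean value theorem, $g(S)=e(S)(1-s_S)$ and $g(S^c)=e(S)(1+s_S)$ for some $s_S$ between $\alpha_S$ and $\beta_S$.

Choose $\theta\in[0,1]$ with $s_{S_1}=\theta\alpha_{S_1}+(1-\theta)\beta_{S_1}$, and set
$$\ell(S)=e(S_1)\big(1-\theta\alpha_S-(1-\theta)\beta_S\big).$$
This affine function equals $g$ at $S_1$ and $S_1^c$. For any other $S$, let $m_-\le m_+$ be the two positive numbers $1-\alpha_S$ and $1-\beta_S$. Their ratio $m_+/m_-$ is $\Gamma_{S^c}$. The hypothesis, applied to $S^c$, gives
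$$g(S)\ge e(S)\,m_->e(S_1)\,m_+\ge\ell(S).\qquad\square$$

The second condition typically holds when there are many clusters, as the following family of examples shows.

**Corollary 1.** *Fix $P\le1/2$, and let $p_i=P/d$ for $i\le d$. Let the weights be $w_i=Y_i/d$, where the $Y_i$ are independent with a fixed bounded density on $[1/8,1/4]$. That is, let $x_i=w_i+(1-w_{[d]}/2)p_i$. With probability tending to $1$ as $d\to\infty$, these proportions make the model bistable (as $n\to\infty$), with the split that minimizes $|w_S-w_{S^c}|$.*

*Proof.* Direct computation gives $\bar\rho=1-w_{[d]}/2$, $x_i>p_i$ and $X\le3/4$. By (3),
$$t_S:=|\alpha_S-\beta_S|=\frac{|\sigma\cdot Y|}{d(2-X)}.$$
Since $1+\alpha_S$ and $1+\beta_S$ are at least $1/4$, we have $\Gamma_S\le1+4t_S$.

We use [1, Theorem 2.2]. For i.i.d. variables with bounded density and finite second moment, the two smallest values of $2^dd^{-1/2}|\sigma\cdot Y|$ over splits converge jointly in law to a constant multiple of $(E_1,E_1+E_2)$, where $E_1,E_2$ are independent standard exponentials. So the two smallest values $t_1<t_2$ of $t_S$ over splits tend to $0$ in probability, and $t_2/t_1$ converges in law to $1+E_2/E_1>1$.

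Let $S_1$ attain $t_1$, and let $\delta>0$. At most $2^{d+1}e^{-\delta^2d/2}$ patterns have $|\sum\sigma_i|\ge\delta d$. Each has $|\sigma\cdot Y|\le d2^{-d}$ with probability $O(d2^{-d})$, whereas $S_1$ satisfies this inequality with probability tending to $1$. Since $|\beta_S|\le|\sum\sigma_i|/d$, we get $\beta_{S_1}\to0$ in probability.

By (4), $2e(S_1)/t_1^2\to1$ in probability. On every other split, (4) gives
$$\frac{2e(S)}{\Gamma_S}\ge\frac{t_S^2}{1+4t_S}\ge\frac{t_2^2}{1+4t_2}.$$
The condition of Theorem 3 therefore holds with probability tending to $1$. □

## 3 Line segments: competing for the pixels

### 3.1 Framework and notations

We follow the description in [6] of the Line Segment Detector [11]. Each pixel carries an orientation, and under $U$ the orientations are independent and uniform on the circle. Fix a precision $p\le1/4$; the usual value is $1/8$. A rectangle $r_j$ has $n_j$ pixels and an orientation $\varphi_j$. One of its pixels is *aligned* if its orientation lies in the arc $I_j=[\varphi_j-p\pi,\varphi_j+p\pi]$.

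Let $K_j$ count the aligned pixels of $r_j$, let $k_j$ be its value in the original field, and put $x_j=k_j/n_j$. We are given rectangles $r_1,\dots,r_d$ that are meaningful in the original field:
$$B_j:=B(n_j,k_j,p)<\varepsilon/N\le1/2.$$
Here the number of tests $N$ is polynomial in the image size. The set $\mathcal Q$ of [6] is defined by (1), with $A_j=\{K_j\ge k_j\}$ and $\eta=1/2$. We keep the notations $u$, $Q^*$ and $\mu^*$.

In [6] the rectangles are taken to be disjoint, because fewer than 1% of the pixels are shared in practice. We allow small overlaps. For $i\ne j$, let $c_{ij}=\#(r_i\cap r_j)$, and let $\alpha_{ij}\in[0,\pi]$ be the angle between $\varphi_i$ and $\varphi_j$. Put $c_j=\sum_{i\ne j}c_{ij}$. We fix $\tau>0$ and assume the following.

**(S)** No pixel lies in three rectangles. For all $j$, we have $p+\tau\le x_j\le1-\tau$ and $c_j\le\gamma n_j$.

Here $\gamma\in(0,\tau/2]$ is a small enough constant. Like all constants $C$ and $O(\cdot)$ below, it depends only on $p$ and $\tau$. Since $c_j<k_j\le n_j-c_j$, the unshared pixels can produce any pattern. So $u$ is positive and Lemma 1 applies.

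### 3.2 The Ising model of a set of segments

Define
$$\kappa_{ij}=1+\frac{(x_i-p)(x_j-p)}{p^2(1-p)^2}\Big[\Big(p-\frac{\alpha_{ij}}{2\pi}\Big)_+-p^2\Big],\qquad J_{ij}=\frac{c_{ij}}4\log\kappa_{ij}.$$

**Theorem 4.** *Assume (S), and let $\nu(\sigma)\propto\exp\big(\sum_{i<j}J_{ij}\sigma_i\sigma_j\big)$. Then*
$$d_{\rm TV}(\mu^*,\nu)\le C\sum_{j=1}^d\frac{c_j^2}{n_j}.$$
*The coupling of two overlapping rectangles is positive if $\alpha_{ij}<2\pi p(1-p)$, and negative if $\alpha_{ij}>2\pi p(1-p)$.*

For $p=1/8$ the critical angle is $39.375^\circ$. Take two perpendicular segments of width $3$, each with 90% of aligned pixels, that cross each other. Then $c_{12}=9$ and $\kappa_{12}\simeq0.2155$. As they get longer, the probability of showing both tends to $1/(2+2\kappa_{12}^{-9/2})\simeq1/2000$. If they were disjoint, it would be $1/4$.

*Proof.* Let $Y_j$ be the number of shared pixels of $r_j$ that are aligned with it. Given the shared pixels, the $\sigma_j$ are independent under $U$, and the law of $\sigma_j$ depends only on $Y_j$. Put
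$$G_j^\pm(y)=\frac{U[\sigma_j=\pm1\mid Y_j=y]}{U[\sigma_j=\pm1]},\qquad\ell_j(y)=\Big(\frac{x_j}p\Big)^y\Big(\frac{1-x_j}{1-p}\Big)^{c_j-y}.$$
Then
$$u(\sigma)=\prod_{\sigma_j=1}B_j\prod_{\sigma_j=-1}(1-B_j)\cdot\mathbb E_U\prod_jG_j^{\sigma_j}(Y_j).\tag{5}$$
The following estimate is proved in the Appendix.

**Lemma 3.** *On $\{0,\dots,c_j\}$, the functions $\delta_j^+=\log(G_j^+/\ell_j)$ and $\delta_j^-=\log G_j^-$ are bounded in absolute value by $Cc_j^2/n_j$, and are Lipschitz with constant $Cc_j/n_j$.*

Consider the probability densities, relative to the uniform law on the circle,
$$f_j=1+\frac{x_j-p}{p(1-p)}(\mathbb 1_{I_j}-p).$$
The product of $f_j$ over the shared pixels of $r_j$ is $\ell_j(Y_j)$. The set $I_i\cap I_j$ has probability $(p-\alpha_{ij}/2\pi)_+$, so $\int f_if_j=\kappa_{ij}$. In particular $0<\kappa_{ij}\le1/p$.

Let $\mathbb E_\sigma$ denote expectation when the shared pixels are independent, each with density proportional to the product of the $f_j$ over the shown rectangles containing it. As each lies in exactly two rectangles,
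$$\mathbb E_U\prod_jG_j^{\sigma_j}(Y_j)=e^{\xi(\sigma)}\prod_{i<j:\ \sigma_i=\sigma_j=1}\kappa_{ij}^{c_{ij}},\qquad e^{\xi(\sigma)}:=\mathbb E_\sigma\exp\sum_j\delta_j^{\sigma_j}(Y_j).$$
The indicator of $\sigma_i=\sigma_j=1$ is $(1+\sigma_i)(1+\sigma_j)/4$. So (5) becomes
$$u(\sigma)\propto\nu(\sigma)e^{-h\cdot\sigma+\xi(\sigma)},\qquad h_j=\frac12\log\frac{1-B_j}{B_j}-\sum_{i\ne j}J_{ij}.\tag{6}$$

We check that $h_j\ge0$. If $c_j=0$, this follows from $B_j<1/2$. Otherwise $1\le c_j\le\gamma n_j$, and Hoeffding's bound $B_j\le e^{-2\tau^2n_j}$ gives, for $\gamma$ small,
$$h_j\ge\tau^2n_j-\tfrac12\log2-\tfrac14c_j\log(1/p)\ge0.$$

Now let $\sigma$ and $\sigma'$ differ only at $j$. The two laws of the shared pixels can be coupled to agree outside $r_j$. Then $Y_i$ changes by at most $c_{ij}$ for $i\ne j$, and Lemma 3 gives
$$|\xi(\sigma)-\xi(\sigma')|\le C\sum_{i\ne j}c_{ij}\Big(\frac{c_i}{n_i}+\frac{c_j}{n_j}\Big).\tag{7}$$
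Summing over $j$ bounds $\max\xi-\min\xi$ by $C\sum_jc_j^2/n_j$, and Lemma 1 gives the estimate. The sign of $J_{ij}$ is that of the bracket in $\kappa_{ij}$. □

A rectangle that is not shown is really absent. Given the pattern and the shared pixels, its unshared pixels are uniform noise conditioned on an event of probability at least $1-e^{-\tau^2n_j/2}$, by (8) below.

### 3.3 Grids, and the cost of sampling

Consider $q$ disjoint horizontal rectangles and $q$ disjoint vertical ones, all of width $b$ and length $L$, with the same proportion $x\in[p+\tau,1-\tau]$ of aligned pixels. Suppose that each horizontal rectangle meets each vertical one in $b^2$ pixels. Their coupling is $-J$, where
$$J=-\frac{b^2}4\log\Big(1-\Big(\frac{x-p}{1-p}\Big)^2\Big)\ge\frac{b^2\tau^2}4.$$
The next result allows a fixed proportion of shared pixels, even when the error in Theorem 4 is large.

**Theorem 5.** *There is $\gamma'=\gamma'(p,\tau)>0$ with the following property. If $qb/L\le\gamma'$, then with probability at least $1-2qe^{-Jq/2}$ a sample of $Q^*$ shows either exactly the horizontal rectangles or exactly the vertical ones. These two outcomes are equally likely.*

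*Proof.* We have $c_j/n_j=qb/L$, so (S) holds if $\gamma'\le\gamma$. By (7), one sign flip changes $\xi$ by at most $\Lambda=Cq^2b^3/L$. We choose $\gamma'$ so that $\Lambda\le Jq/4$.

Let $M_1$ and $M_2$ be the sums of the horizontal and of the vertical signs, and $M=M_1+M_2$. The law $u$ is invariant under permutations within each family and under exchange of the families. By (6), so is $\xi$. By uniqueness, so is $\mu^*$, and hence all the $\lambda_j$ are equal. Therefore
$$\mu^*(\sigma)\propto\exp\big(-JM_1M_2+\beta M+\xi(M_1,M_2)\big),$$
where $\beta=\lambda_1-h_1$ and $\xi$ is symmetric in its two arguments.

We first bound $\beta$. One goes from $(M_1,M_2)$ to $(-M_2,-M_1)$ in $|M|$ flips. Hence $|\xi(\sigma)-\xi(-\sigma)|\le\Lambda|M|$. If $2|\beta|>\Lambda$, pairing $\sigma$ with $-\sigma$ shows that the mean of $M$ is nonzero and has the sign of $\beta$. A negative mean contradicts (1). If $\beta>0$, then $\lambda_1>h_1\ge0$, so all constraints are tight and the mean is zero. Thus $2|\beta|\le\Lambda$, and one flip changes $\beta M+\xi$ by at most $2\Lambda\le Jq/2$.

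By symmetry, the two patterns of the statement have the same probability $m$. Any pattern is obtained from one of them by $s_1$ horizontal and $s_2$ vertical flips, with $s=s_1+s_2\le q$. Then
$$-M_1M_2=(q-2s_1)(q-2s_2)\le q^2-2qs+s^2\le q^2-qs,$$
so its probability is at most $me^{-Jqs/2}$. Summing over the sets of flips gives $1\le2m(1+e^{-Jq/2})^{2q}$. Hence $2m\ge1-2qe^{-Jq/2}$. □

For disjoint rectangles, the pattern is sampled by tossing coins. Small overlaps change this completely.

**Corollary 2.** *Let $p=1/8$ and $\tau=3/8$. Suppose that a randomized polynomial-time algorithm, given an orientation field and any list of its meaningful rectangles satisfying (S), samples a pattern within total variation $1/4$ of $\mu^*$. Then $\mathrm{NP}=\mathrm{RP}$.*

*Proof.* We reduce from unweighted Max-Cut, which is NP-complete [9]. Let the graph have vertices $1,\dots,v$ and $m$ edges. Put $d=v+3m$ and $W=vm+10(d+3)$, and let $L>mW+1$ be even. Vertex $i$ is represented by the row $H_i=\{1,\dots,L\}\times\{3Li\}$, with orientation $0$.

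Each edge $\{i<j\}$ receives its own $W$ consecutive columns, and three rectangles:

- $F$ occupies these columns at heights $3Li$ to $3Li+L-1$, with orientation $\pi/2$;
- $F'$ occupies them at heights $3Lj-L+1$ to $3Lj$, with orientation $3\pi/2$;
- $T$ occupies one of them at heights $3Li+L-W-1$ to $3Lj-L+W$, with orientation $\pi/2$.

No pixel is in three rectangles. All sizes are even and at least $L$, while the overlaps do not depend on $L$. In the original field, align exactly half the pixels of each rectangle, using unshared pixels, and give all other pixels the orientation $\pi/4$. A polynomially large $L$ makes every rectangle meaningful, ensures (S), and makes the error in Theorem 4 at most $1/8$.

Here $\kappa=16/7$ for equal orientations and $\kappa=40/49$ for the other pairs. Put $J_0=\frac14\log(49/40)>1/20$. The chain $H_i,F,T,F',H_j$ has three couplings $-WJ_0$ and one positive coupling larger than $WJ_0$. Its best contribution to $\log\nu$ is therefore larger by exactly $2WJ_0$ when $H_i$ and $H_j$ have opposite signs than when they have equal signs. The remaining overlaps are at most $vm$ single pixels, each with coupling $-J_0$.

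So if the signs of the rows do not form a maximum cut, $\log\nu(\sigma)$ is below its maximum by at least $2J_0(W-vm)>d+3$. Such patterns have total $\nu$-probability at most $2^de^{-d-3}<1/8$. The algorithm thus returns a maximum cut with probability at least $1-\frac18-\frac18-\frac14=\frac12$. □

## 4 Discussion, conclusion and future work

Reproducing each detection is not the same as reproducing the image. The constraints say nothing about joint occurrence, and maximum entropy uses this freedom to separate detections that are costly to show together.

This gives the independence assumption of [6] a role beyond ease of computation. Its independent model $Q_0$ gives $R_i$ probability $k_i/n+O(1/n)$. Under (H), all $d$ clusters are then meaningful with probability tending to $1$. With $\eta=1/2$, removing the assumption turns this limit into $0$. The segment experiments of [6] also use independent models, and our results do not affect them.

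Several questions remain open.

- Theorem 3 gives sufficient conditions for bistability. We do not have a complete description of the solutions of (2) for unequal densities.
- Pixels shared by three rectangles should create interactions of higher order, which need not be symmetric under $\sigma\mapsto-\sigma$. Also, Corollary 2 concerns arbitrary lists of meaningful rectangles, and we do not claim it for the lists that the algorithm of [11] outputs.
- Theorem 5 recalls monocular rivalry, in which two superimposed gratings are seen in alternation [2]. The attraction between nearly parallel segments recalls the Gestalt law of good continuation. These are only analogies, but the critical angle and the couplings are explicit and could be compared with experiments.

## Appendix A

**Proof of Lemma 3.** We drop the index $j$. If $c=0$, both functions vanish. So let $1\le c\le\gamma n$, and put $n'=n-c$. For $0\le y\le c$ we have $k-y-n'p\ge\tau n/2$. Hoeffding's inequality gives
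$$U[\sigma=1\mid Y=y]=B(n',k-y,p)\le e^{-\tau^2n/2}.\tag{8}$$
The same bound holds for $U[\sigma=1]$. Hence $|\delta^-|=O(1/n)$, which proves both claims for $\delta^-$.

For $\delta^+$, let $0\le y<c$, $l=k-y-1$ and $Z\sim\mathrm{Bin}(n',p)$. The ratio $\mathbb P[Z=t+1]/\mathbb P[Z=t]$ is the decreasing function
$$\varrho(t)=\frac{(n'-t)p}{(t+1)(1-p)}.$$
Therefore
$$\frac{G^+(y)}{G^+(y+1)}=\mathbb E[\varrho(Z)\mid Z\ge l],\qquad\frac{\ell(y)}{\ell(y+1)}=\varrho_0:=\frac{p(1-x)}{x(1-p)}.$$
By (S), $\varrho_0$ lies in a compact subinterval of $(0,1)$, and $\varrho(l)=\varrho_0+O(c/n)$. For $\gamma$ small we thus have $\varrho(l)\le(1+\varrho_0)/2$.

Since $\mathbb P[Z\ge l+s\mid Z\ge l]\le\varrho(l)^s$, we get $\mathbb E[Z-l\mid Z\ge l]=O(1)$. Also $|\varrho'(t)|=O(1/n)$ for $t\ge l$, because $l\ge pn$. So the first ratio is $\varrho_0+O(c/n)$. Taking logarithms, with $\gamma$ small, gives
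$$|\delta^+(y+1)-\delta^+(y)|\le Cc/n.$$

Finally, $G^+(Y)$ and $\ell(Y)$ both have mean $1$ when $Y\sim\mathrm{Bin}(c,p)$. So $\delta^+$ takes a nonnegative value and a nonpositive value. The Lipschitz bound then gives $|\delta^+|\le Cc^2/n$. □
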